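# A polynomial-time approximation scheme for Neyman–Pearson classification with halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Gaussian null distribution and an arbitrary alternative, we show how to learn a test of level $\alpha\le 1/2$ whose type II error is at most $1+\eta$ times that of the best halfspace of level $\alpha$, plus $\varepsilon$. For fixed $\eta$, the running time is polynomial in the dimension, $1/\alpha$ and $1/\varepsilon$. For Gaussian features with arbitrary labels, the same method approximates both error probabilities of every halfspace at once. This gives an approximation scheme for cost-sensitive learning whose exponent depends neither on the costs nor on the threshold of the halfspace. For precision among the top fraction $\alpha$ of the instances, the exponent is $O(\eta^{-2}\log(1/\alpha))$, and we prove a matching statistical query lower bound. The classifiers we learn are not halfspaces in general.

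KEYWORDS: Neyman–Pearson classification, agnostic learning, halfspace, cost-sensitive error, approximation scheme.

## 1 Introduction

A binary classifier can make two kinds of mistakes, and they are rarely equally serious. Three common formulations of the learning problem take this into account:

- *Neyman–Pearson classification* minimises the false negatives subject to a bound on the false positives (Scott and Nowak, 2005).
- *Cost-sensitive classification* minimises a weighted sum of the two.
- *Classification with a mass constraint* flags a prescribed fraction of the instances and asks for high precision or recall (Clémençon and Vayatis, 2007).

When the benchmark is the best halfspace, empirical risk minimisation solves all three problems with few samples, but it is computationally hard. Convex relaxations are tractable, but their guarantees refer to surrogate errors (Rigollet and Tong, 2011).

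For the *unweighted* error under Gaussian features in $\mathbb R^d$, efficient learning is well understood. Polynomial regression attains error $\mathrm{opt}+\varepsilon$ in time $d^{\mathrm{poly}(1/\varepsilon)}$ (Kalai et al., 2008). Localisation attains $O(\mathrm{opt})+\varepsilon$ in polynomial time (Awasthi et al., 2017; Diakonikolas et al., 2018), a guarantee now known for general halfspaces under log-concave features (Diakonikolas et al., 2026b; Zheng, 2026). Daniely (2015) combined the two methods into a polynomial-time approximation scheme, with error $(1+\eta)\,\mathrm{opt}+\varepsilon$. For later schemes, see Diakonikolas et al. (2021a) and the preprint arXiv:2612.46328.

These multiplicative guarantees say little about the smaller of the two errors, which is often the one that matters. Huang and Juba (2025) point out this obstacle and ask, in their Problem 1.2, how well a one-sided error can be approximated in polynomial time. They achieve $\tilde O(\sqrt{\mathrm{opt}})$ for halfspaces through the origin. The case in which one of the two errors is exactly zero is called reliable learning (Kalai et al., 2012). For Gaussian halfspaces it was studied by Diakonikolas et al. (2024).

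We answer the question for learners that may return any efficiently computable classifier: the factor $1+\eta$ is attainable for every $\eta>0$. Our result, Theorem 2.3, goes beyond the earlier approximation schemes in three respects:

- It controls the two errors separately, and one of them incurs no multiplicative loss.
- Its exponent stays bounded as the mass of the halfspace tends to zero. This is the regime of tests with small levels.
- It still applies if only the negative class is Gaussian. The positive class may then have any distribution.

Huang and Juba (2025) and Diakonikolas et al. (2024) return halfspaces. We do not address that additional requirement.

The plan of the paper is as follows:

- Section 2 introduces the setting, proves the main theorem and comments on it.
- Section 3 derives the consequences for the three problems listed above.
- Section 4 describes a family of distributions that yields the lower bound.
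- Section 5 summarises the findings and the questions that remain.

## 2 Separate control of the two classification errors

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, $d\ge2$. We write $\varphi$ for the univariate standard normal density and $\bar\Phi(t)=\int_t^\infty\varphi$. For a measure $\mu$, we abbreviate $\int f\,d\mu$ to $\mu(f)$. The letters $c,C$ denote positive absolute constants that may change from line to line. As is customary, we ignore the rounding of real numbers and regard linear programmes as solvable in polynomial time.

**Assumption 2.1.** *The negative and the positive instances are described by measures $N$ and $P$ on $\mathbb R^d$, each of total mass at most one. One of the following holds:*

- *(a) Gaussian null: $N=\gamma$, and $P$ is arbitrary.*
- *(b) Gaussian features: $N+P=\gamma$.*

*The learner can draw independent samples from both measures. A draw from a measure of total mass $m<1$ returns a blank with probability $1-m$.*

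Case (b) is the usual agnostic model. There $X\sim\gamma$ carries an arbitrary label $Y\in\{0,1\}$, and $N=\Pr[X\in\cdot\,,Y=0]$ and $P=\Pr[X\in\cdot\,,Y=1]$.

**Definition 2.2.** *A classifier is a measurable function $H:\mathbb R^d\to[0,1]$, read as the probability of predicting 'positive'. Its mass is $\gamma(H)$, and its errors are*
$$\mathrm{FP}(H)=N(H),\qquad \mathrm{FN}(H)=P(1-H).$$
*A halfspace is a classifier $h(x)=\mathbf 1\{w\cdot x\ge t\}$ with $|w|=1$.*

The exponent of our running time is
$$
k(\alpha,\eta)=\begin{cases}\eta^{-2}\min\{\eta^{-1},\ \log(1/\alpha)\},&\alpha\le 1/2,\\ \eta^{-2}\log\bigl(1/(1-\alpha)\bigr),&\alpha>1/2.\end{cases}
$$

**Theorem 2.3.** *Under Assumption 2.1, let $\alpha,\varepsilon,\delta\in(0,1)$ and $\eta\in(0,1]$. In time $d^{O(k(\alpha,\eta))}\,\mathrm{poly}(1/\varepsilon)\log(2/\delta)$ one can compute a list of classifiers such that, with probability at least $1-\delta$, the following holds. For every halfspace $h$ of mass $\alpha$, some $H$ in the list satisfies*
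$$
\mathrm{FP}(H)\le \mathrm{FP}(h)+\varepsilon,\qquad \mathrm{FN}(H)\le(1+\eta)\,\mathrm{FN}(h)+\varepsilon. \tag{2.1}
$$
*The degree of the polynomial in $1/\varepsilon$ is an absolute constant. The classifiers can be evaluated within the same time bound.*

The proof rests on the following alternative. A linear programme finds a classifier $U$ that misses about as few positives as $h$ but may have slightly more false positives. A second programme tries to cut negatives out of $U$. If it cuts out many, then applying the cut with probability $\eta$ removes the excess. If it cuts out few, then $U$ is close to $h$. In that case $U$ provides a better estimate of $w$, and we repeat the step at a finer scale.

We need four lemmas. The first is a local version of the sandwiching polynomials of Diakonikolas et al. (2010). For related uses of polynomials on slabs, see Daniely (2015) and Diakonikolas et al. (2026a).

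**Lemma 2.4.** *Let $|v|=1$, $b\in[-\infty,\infty)$, $\lambda\in(0,1]$, and let $r\ge8$ be an integer. There is a linear space $\mathcal F$, containing the constants and spanned by $O(\lambda^{-2}(d+1)^{2r})$ explicit functions, with the following property. For every halfspace $h=\mathbf 1\{w\cdot x\ge t\}$ there are $f^\pm\in\mathcal F$ with $f^-\le h\,\mathbf 1\{v\cdot x>b\}\le f^+$ everywhere and*
$$
\gamma(f^+-f^-)\le C\lambda+C\,|v-w|\,\bigl(r^{-1/2}\varphi(t)+e^{-cr}\varphi(b_+)\bigr),\qquad b_+=\max\{b,0\}.
$$

**Proof.** Let $\Pi_j$ be the orthonormal Hermite polynomials and $K_r=\sum_{j\le r}\Pi_j^2$. The Chebyshev–Markov–Stieltjes construction (Akhiezer, 1965, Section 2.5; Freud, 1971, Section I.5) gives, for every $\tau\in\mathbb R$, polynomials $\pi_\tau^-\le\mathbf 1_{[\tau,\infty)}\le\pi_\tau^+$ of degree at most $2r$ with $\int(\pi^+_\tau-\pi^-_\tau)\varphi=1/K_r(\tau)$. We first verify the classical estimate
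$$
1/K_r(\tau)\le E(\tau):=C\Bigl(\frac{\varphi(\tau)}{\sqrt r}+\frac{e^{-cr}}{1+\tau^2}\Bigr). \tag{2.2}
$$

Suppose $\tau^2\le r$, and let $j\in[r/2,r]$ be even. The function $g_j(y)=\Pi_j(y)e^{-y^2/4}$ solves $g_j''+Qg_j=0$, where $Q(y)=j+\frac12-\frac{y^2}4\ge r/4$ for $y^2\le r$. On this range, the derivative of $g_j^2+(g_j')^2/Q$ is $y\,(g_j')^2/(2Q^2)$. Hence the function is at least $g_j(0)^2=2^{-j}\binom j{j/2}\ge c/\sqrt r$. Since $g_j'=\sqrt j\,g_{j-1}-\frac y2g_j$, it is also at most $8(g_j^2+g_{j-1}^2)$. Summing over $j$ gives $K_r(\tau)e^{-\tau^2/2}\ge c\sqrt r$.

Suppose $\tau^2>r$, and put $m=\lfloor r/3\rfloor$. The Cauchy–Schwarz inequality, applied to the Hermite expansion of $y^m$, gives
$$K_r(\tau)\ge\frac{\tau^{2m}}{(2m-1)!!}\ge(\tau^2/m)^m\ge 3^{m-1}\tau^2/m.$$
This proves (2.2).

Now put $a=v\cdot x$. Partition $\mathbb R^d$ into the set $\{a\le b\}$, the set $\{a>b,\ |a|>1/\lambda\}$, and $O(\lambda^{-2})$ slabs on which $a$ varies by at most $\lambda$. Let $\mathcal F$ consist of the functions that are polynomials of degree at most $2r$ on each piece. On the first piece take $f^\pm=0$. On the second, which has mass at most $\lambda^2$, take $f^-=0$ and $f^+=1$.

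Write $w=v\cos\psi+u\sin\psi$ with a unit vector $u\perp v$ and $0\le\sin\psi\le|v-w|$. For any value $a'$ that $a$ takes on a slab, we have on that slab
$$
\mathbf 1\{a'\cos\psi+(u\cdot x)\sin\psi\ge t+\lambda\}\ \le\ h\ \le\ \mathbf 1\{a'\cos\psi+(u\cdot x)\sin\psi\ge t-\lambda\}.
$$
Both bounds agree with $h$ outside $\{|w\cdot x-t|\le2\lambda\}$, a set of mass at most $2\lambda$. If $\sin\psi=0$, the bounds are constant on the slab and we are done.

Otherwise put $\tau^\pm(a)=(t\mp\lambda-a\cos\psi)/\sin\psi$ and $f^\pm=\pi^\pm_{\tau^\pm(a')}(u\cdot x)$. For each slab and each sign, choose $a'$ so that $E(\tau^\pm(a'))$ is at most the Gaussian average of $E(\tau^\pm(a))$ over the slab. Since $u\cdot x$ and $a$ are independent under $\gamma$, each sign adds an error of at most $\int_b^\infty E(\tau^\pm(a))\varphi(a)\,da$. Finally,
$$
\int_{\mathbb R}\varphi(\tau^\pm(a))\varphi(a)\,da=\varphi(t\mp\lambda)\sin\psi\le(\varphi(t)+\lambda)\sin\psi,
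\qquad
\int_b^\infty\frac{\varphi(a)\,da}{1+\tau^\pm(a)^2}\le C\varphi(b_+)\sin\psi .
$$
For the last inequality, bound $\varphi(a)$ by $\varphi(b_+)$ if $|\cos\psi|\ge1/2$, and use $\bar\Phi(b)\le C\varphi(b_+)$ otherwise. $\Box$

The second lemma is a version of the one-sided regression of Kanade and Thaler (2014).

**Lemma 2.5.** *Let $A\le\gamma$ and $B$ be measures of mass at most one that can be sampled. Let $\beta\ge0$, $\zeta>0$ and a linear space $\mathcal F$ spanned by $m$ explicit functions be given. Suppose that a classifier $g$ and a function $f^*\in\mathcal F$ satisfy*
$$f^*\ge0,\qquad \gamma\bigl((f^*-g)_+\bigr)\le\xi,\qquad B\bigl((1-f^*)_+\bigr)\le\beta .$$
*With $\mathrm{poly}(m,1/\zeta)$ draws, evaluations and operations, one can compute a classifier $H$ such that, with probability at least $1/2$,*
$$A(H)\le A(g)+4\xi+\zeta,\qquad B(1-H)\le\beta+\zeta .$$

**Proof.** Write $[f]$ for $f$ truncated to $[0,1]$. The class $\{[f]:f\in\mathcal F\}$ has pseudo-dimension at most $m$. Hence empirical measures $\hat A,\hat B$ based on $\mathrm{poly}(m,1/\zeta)$ draws integrate all these functions and $g$ to within $\zeta/2$, with probability at least $3/4$ (Anthony and Bartlett, 1999). By Markov's inequality, $\hat A((f^*-g)_+)\le4\xi$ with probability at least $3/4$. Assume both events.

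Minimise $\hat A(f_+)$ over $f\in\mathcal F$ subject to $\hat B((1-f)_+)\le\beta+\zeta/2$. This is a linear programme. The function $f^*$ is feasible because $(1-f^*)_+=1-[f^*]$, and its objective value is at most $\hat A(g)+4\xi$. Return $H=[f]$ for an optimal $f$. The claim follows from $H\le f_+$ and $1-H\le(1-f)_+$. $\Box$

The third lemma keeps the exponent bounded for small $\alpha$. It covers the part of an arbitrary measure that lies in a distant convex set, using little Gaussian mass. The proof draws on spectral filtering (Diakonikolas et al., 2016), nearest points of reduced convex hulls (Bennett and Bredensteiner, 2000) and the method of Frank and Wolfe (1956).

**Lemma 2.6.** *Let $\mu$ be a measure of mass at most one that can be sampled. Let $T\ge0$, $\eta,\zeta\in(0,1]$ and $\rho=\eta/12$. Let $I$ be a closed convex set unknown to the learner. In time $\mathrm{poly}(d,1/\eta,1/\zeta)$ one can compute a set $K$ and a list $Z$ of points such that, with probability at least $1/2$,*
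$$\gamma(K)\le(24/\eta)\,\bar\Phi(T)+\zeta$$
*and at least one of the following holds:*

- *(i) $\mu(I\setminus K)\le\eta\,\mu(I^c)+\zeta$.*
- *(ii) There are $z\in I$ and $z'\in Z$ with $|z|^2<T^2+101/\rho$ and $|z-z'|^2\le65/\rho$.*

**Proof.** Put $R^2=2d/\zeta$, $\tau=\rho^2\zeta/8$, $\ell=16\log(16R^2/(\rho\zeta^2))$ and $n=\lceil8R^2/(\rho\zeta)+\tau^{-2}\rceil+1$. We maintain a set $W$, initially $\{|x|>R\}$, and a function $F$, initially $0$. They determine
$$K=W\cup\{F\ge\rho/2\},\qquad \omega=(\rho-F)_+\mathbf 1_{W^c},\qquad m=\mu(\omega).$$
Perform at most $n$ rounds of the following procedure.

1. Estimate $m$ to within $\rho\zeta/8$. Stop if the estimate is below $\rho\zeta/4$.
2. Let $\nu$ be the probability measure with $\mu$-density $\omega/m$, and let $\Sigma=\int xx^\top d\nu$. By estimating $\Sigma$, obtain a symmetric matrix $S$ with $\Sigma+\mathrm{Id}\preceq S\preceq\Sigma+2\,\mathrm{Id}$. Let $V$ be spanned by the eigenvectors of $S$ with eigenvalues $\lambda_i>8$, and let $\Lambda$ be the sum of these eigenvalues. Write $x_V$ for the projection onto $V$. If $\Lambda>\ell$, add $W'=\{|x_V|^2\ge\Lambda/2\}$ to $W$ and begin the next round.
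3. Draw $\lceil e^\ell\log(4n)\rceil$ points uniformly from the ellipsoid $\{z'\in V:z'^\top S^{-1}z'\le4/\rho\}$ and add them to $Z$. For each non-zero point $z'$, put $g=\mathbf 1\{z'\cdot x\ge T|z'|\}$ and estimate $\mu(\omega(g-F))$ to within $\tau$. If some estimate is at least $2\tau$, replace $F$ by $F+\tau(g-F)$ for one such $g$. Otherwise stop.

All integrands are polynomially bounded, and $m\ge\rho\zeta/8$ after step 1. So polynomially many fresh draws make all estimates correct with probability at least $3/4$. Assume that they are correct.

*Termination and mass.* When step 2 adds a set, $\dim V\le\Lambda/8$ implies
$$\gamma(W')\le e^{-\Lambda/8}\,2^{(\dim V)/2}\le e^{-\ell/16},\qquad \nu(|x_V|^2)\ge\Lambda-2\dim V\ge\tfrac34\Lambda .$$
As $\nu$ is supported in $\{|x|\le R\}$, we get $\nu(W')\ge\Lambda/(4R^2)\ge R^{-2}$. Hence $\mu(W)$ grows by at least $\rho\zeta/(8R^2)$, which can happen at most $8R^2/(\rho\zeta)$ times. The added sets have total Gaussian mass at most $\zeta/2$, and so has the initial $W$.

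An update in step 3 decreases $\mu(\omega^2)\le1$ by at least $2\tau\,\mu(\omega(g-F))-\tau^2\ge\tau^2$. Step 2 never increases this quantity. The procedure therefore stops within $n$ rounds. Throughout, $\gamma(F)\le\bar\Phi(T)$, and Markov's inequality gives the bound on $\gamma(K)$.

*The alternative.* Consider a round at whose start (i) fails. We have $\omega\le\rho$ everywhere and $\omega\ge\rho/2$ outside $K$. Thus $m\ge\rho\zeta/2$, so step 1 does not stop, and $\nu(I)\ge\eta/(2+\eta)\ge4\rho$.

Suppose that step 3 is reached. The set
$$\Bigl\{\rho^{-1}\!\int\chi(x)\,x\,d\nu:\ 0\le\chi\le\mathbf 1_I,\ \nu(\chi)=\rho\Bigr\}$$
is a non-empty compact convex subset of $I$. Let $z$ be its point of least norm. Every point $y$ of the set has $z\cdot y\ge|z|^2$. Consequently
$$
\nu\bigl(I\cap\{z\cdot x<|z|^2\}\bigr)<\rho, \tag{2.3}
$$
for otherwise a multiple of the indicator of this event would be an admissible $\chi$. By the Cauchy–Schwarz inequality,
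$$
(a\cdot z)^2\le a^\top Sa/\rho\quad\text{for all }a\in\mathbb R^d,\qquad\text{and hence}\qquad z^\top S^{-1}z\le1/\rho. \tag{2.4}
$$

Since $S\succeq\mathrm{Id}$, the set $\{z'\in V:(z'-z_V)^\top S(z'-z_V)\le1/\rho\}$ lies in the ellipsoid of step 3. It occupies a fraction $\prod_i(2\lambda_i)^{-1}\ge e^{-\Lambda}\ge e^{-\ell}$ of its volume. Moreover, $(z-z_V)^\top S(z-z_V)\le64/\rho$ by (2.4). Except with probability $1/(4n)$, some drawn point $z'=z+e$ therefore satisfies
$$|e|^2\le e^\top Se\le65/\rho .$$
If $|z|^2<T^2+101/\rho$, then (ii) holds from this round on.

Suppose instead that $|z|^2\ge T^2+101/\rho$. By (2.4), $|e\cdot z|\le9/\rho$, so $|z'|^2\le|z|^2+83/\rho$. Chebyshev's inequality gives $\nu(|e\cdot x|>9/\rho)\le\rho$. Together with (2.3), this shows that $z'\cdot x\ge|z|^2-9/\rho>0$ on a set of $\nu$-measure at least $2\rho$. Furthermore,
$$\frac{(|z|^2-9/\rho)^2}{|z|^2+83/\rho}\ge|z|^2-101/\rho\ge T^2 .$$
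So the halfspace $g$ belonging to $z'$ has $\nu(g)\ge2\rho$. As $F<\rho$ wherever $\omega>0$, we get $\mu(\omega(g-F))\ge m\rho\ge4\tau$, and step 3 does not stop.

A union bound over the rounds shows that (i) or (ii) holds at termination, with overall probability at least $1/2$. $\Box$

The last lemma turns a classifier close to $h$ into an estimate of $w$. It uses the following consequence of Theorem 1.3 of Diakonikolas et al. (2018). There are a constant $C_0\ge1$ and an algorithm that receives $\xi>0$ and samples $(X,Y')$ with $X\sim\gamma$ and $\Pr[Y'\ne h(X)]\le\xi$ for some halfspace $h$. It runs in time $\mathrm{poly}(d,1/\xi)$ and, with probability at least $1/2$, returns a halfspace $g$ with $\gamma(g\ne h)\le C_0\xi$.

**Lemma 2.7.** *Let $h=\mathbf 1\{w\cdot x\ge t\}$, $\sigma=\max\{1,|t|\}$, $0<\theta\le1/\sigma$ and $c_0=1/(50C_0)$. Suppose we are given $t$, $\theta$ and a classifier $U$ with $\gamma(|U-h|)\le c_0\theta\varphi(t)$. With $\mathrm{poly}(d,1/(\theta\varphi(t)))$ operations and evaluations of $U$, one can find a unit vector $v$ such that $|v-w|\le\theta/2$ with probability at least $1/2$.*

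**Proof.** Label Gaussian points $X$ positive with probability $U(X)$, and run the algorithm just described. If it succeeds, it returns a halfspace $g$ with unit normal $v$ and $\gamma(g\ne h)\le\theta\varphi(t)/50$.

Write $v=w\cos\psi+u\sin\psi$ with a unit vector $u\perp w$ and $\sin\psi\ge0$. Put $\lambda=\frac12\min\{|v-w|,1/\sigma\}$ and
$$B_1=\{t\le w\cdot x\le t+\lambda,\ u\cdot x\le-1\},\qquad B_0=\{t-\lambda\le w\cdot x<t,\ u\cdot x\ge1\}.$$
Either $\cos\psi\le0$ or $\sin\psi\ge\lambda$. In both cases $v\cdot x_0\ge v\cdot x_1$ for all $x_0\in B_0$ and $x_1\in B_1$. Since $h=1$ on $B_1$ and $h=0$ on $B_0$, the halfspace $g$ differs from $h$ on the whole of one of these sets. Each has mass at least $\bar\Phi(1)e^{-5/8}\lambda\varphi(t)\ge\frac2{25}\lambda\varphi(t)$. Hence $2\lambda\le\theta/2<1/\sigma$, which proves the claim. $\Box$

**Proof of Theorem 2.3.** Fix a halfspace $h=\mathbf 1\{w\cdot x\ge t\}$ of mass $\alpha$. The threshold $t$ is known from $\alpha$. Put
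$$p=\mathrm{FP}(h),\quad q=\mathrm{FN}(h),\quad \sigma=\max\{1,|t|\},\quad \zeta=\varepsilon/20,\quad \kappa=c_0\eta/70,\quad s_0=C_1/\sqrt\eta,$$
where $C_1$ is a sufficiently large absolute constant. Call $H$ *good* if
$$\mathrm{FP}(H)\le p+\varepsilon\quad\text{and}\quad\mathrm{FN}(H)\le(1+3\eta)q+\varepsilon.$$

We describe a run that lists a good classifier with probability at least $1/\mathrm{poly}(d,1/\eta,1/\varepsilon)$. In the analysis we assume that all guesses and subroutines succeed. The run is abandoned if a subroutine returns nothing within its time bound.

The run first guesses $\hat p\in[p,p+\zeta]$ and $\hat q\in[q,q+\zeta]$ from a grid. It then fixes a number $s\ge1$ and maintains a unit vector $v$ and a number $\theta$ with
$$
|v-w|\le\theta\le s/\sigma. \tag{2.5}
$$

*Step 1: Initialisation.* If $t\le2s_0$, take any $v$ and put $\theta=2$ and $s=2\sigma$.

If $t>2s_0$, put $s=s_0$. Apply Lemma 2.6 with $\mu=P$, $I=\{h=1\}$ and $T^2=t^2+2\log(96/\eta)$. Since $\bar\Phi/\varphi$ is decreasing, $\gamma(K)\le\alpha/4+\zeta$. Add $\mathbf 1_K$ and the constant $0$ to the list.

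Suppose alternative (i) holds, so that $\mathrm{FN}(\mathbf 1_K)\le(1+\eta)q+\zeta$. If $\mathbf 1_K$ is not good, then $p<\gamma(K)-\varepsilon<\alpha/4$. This is impossible in case (a), where $p=\alpha$. In case (b) it gives
$$\eta q+\zeta\ge P(I\setminus K)\ge\alpha-\gamma(K)-p\ge\alpha/2-\zeta .$$
Then $\mathrm{FN}(0)\le q+\alpha\le(1+2\eta)q+4\zeta$, so the constant $0$ is good.

Suppose alternative (ii) holds. From $w\cdot z\ge t$ we get $|z-tw|^2\le|z|^2-t^2\le C/\eta$. Hence $|z'-tw|\le s/2$ by the choice of $C_1$. Guess $z'$ from $Z$ and put $v=z'/|z'|$ and $\theta=s/t$. Then (2.5) holds, because $|v-w|\le2|z'/t-w|$.

The run now repeats Steps 2 to 5. At the start of each repetition, put
$$\Delta=\varphi(t)\min\{\theta,1/\sigma\},\qquad \xi=\max\{\kappa\Delta,\zeta\}.$$

*Step 2: Covering distant positives.* We choose $b$ and a set $K$ such that, with $I=\{w\cdot x\ge t,\ v\cdot x\le b\}$,
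$$
\varphi(b_+)\le e^{2s^2}\varphi(t),\qquad\gamma(I)\le\xi,\qquad\gamma(K)\le2\xi,\qquad P(I\setminus K)\le\eta q+\zeta. \tag{2.6}
$$
If $t\le2s_0$, then $b=-\infty$ and $K=\emptyset$ will do.

Otherwise $\sigma=t>2s$. Put $b=t-2s^2/t>0$, which gives the first inequality. Put $D=s^2/(t\theta)\ge s$ and $T^2=t^2+D^2/2$. Any point $z=tw+y$ of $I$ has $w\cdot y\ge0$ and
$$\frac{2s^2}t\le(w-v)\cdot z\le\frac{t\theta^2}2+\theta|y|\le\frac{s^2}{2t}+\theta|y| .$$
Thus $|y|\ge D$ and $|z|^2\ge t^2+D^2\ge T^2+s^2/2$. As $I$ is convex, it follows that $\gamma(I)\le\bar\Phi(T)$.

Apply Lemma 2.6 with this $I$ and $T$, taking for $\mu$ the restriction of $P$ to $\{v\cdot x\le b\}$. For large $C_1$, the lower bound on $|z|$ excludes alternative (ii). Since $\mu(I^c)\le q$, alternative (i) gives the last inequality of (2.6). Finally, $\Delta\ge\varphi(t)/(tD)$ and $D\ge C_1/\sqrt\eta$ imply
$$\frac{24}\eta\,\bar\Phi(T)\le\frac{24}\eta\,\frac{\varphi(t)}t\,e^{-D^2/4}\le\frac{24}\eta\,De^{-D^2/4}\,\Delta\le\kappa\Delta .$$
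This gives the other two inequalities.

*Step 3: The feature space.* By (2.5), $|v-w|\,\varphi(t)\le s\Delta$. Apply Lemma 2.4 with $\lambda=c\zeta$ and $r=\lceil Cs^2/\kappa^2\rceil$. For suitable constants, the first inequality of (2.6) gives
$$f^-\le h-\mathbf 1_I\le f^+,\qquad\gamma(f^+-f^-)\le\xi .$$
Add $\mathbf 1_K$ to the spanning set of $\mathcal F$. By (2.6), the function $f^*=f^++\mathbf 1_K\ge0$ satisfies
$$
\gamma\bigl((f^*-h)_+\bigr)\le3\xi,\qquad P\bigl((1-f^*)_+\bigr)\le q+P(I\setminus K)\le(1+\eta)\hat q+\zeta .
$$
We also have $f^-\le h$ and $\gamma(h-f^-)\le2\xi$.

*Step 4: The candidates.* Apply Lemma 2.5 with $g=h$, $B=P$ and $\beta=(1+\eta)\hat q+\zeta$. Taking $A=N$ gives a classifier $U$. Taking for $A$ the measure with $N$-density $U$, sampled by rejection, gives a classifier $U'$. They satisfy
$$
N(U)\le p+13\xi,\qquad N(UU')\le N(Uh)+13\xi,\qquad \mathrm{FN}(U),\,\mathrm{FN}(U')\le(1+\eta)q+4\zeta. \tag{2.7}
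$$
Add the classifier
$$M=U-\eta\,U(1-U')$$
to the list. It meets the requirement on false negatives, since
$$\mathrm{FN}(M)\le\mathrm{FN}(U)+\eta\,\mathrm{FN}(U')\le(1+3\eta)q+8\zeta .$$

In case (b), apply Lemma 2.5 once more, with $A=P$, $B=N$, $g=1-h$, $\beta=\hat p$ and $1-f^-$ in the role of $f^*$. Add the complement $L$ of its output to the list. Then
$$
\mathrm{FP}(L)\le p+2\zeta,\qquad\mathrm{FN}(L)\le q+13\xi. \tag{2.8}
$$

If $\xi=\zeta$, then $\mathrm{FP}(M)\le N(U)\le p+\varepsilon$. In this case $M$ is good and the run ends.

*Step 5: Refinement.* Now $\xi=\kappa\Delta$. Suppose that the list contains no good classifier. Then
$$p<N(M)=N(U)-\eta\,N\bigl(U(1-U')\bigr).$$
By (2.7), it follows that $N(U(1-U'))\le13\xi/\eta$, and therefore
$$N\bigl(U(1-h)\bigr)\le N\bigl(U(1-U')\bigr)+13\xi\le26\,\xi/\eta .$$
Moreover, $N(U)>p=N(h)$ implies $N(h(1-U))<N(U(1-h))$. Hence $N(|U-h|)\le52\,\xi/\eta$.

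In case (b), the classifier $L$ is not good either, so (2.8) gives $3q<13\xi/\eta$. Consequently
$$P(|U-h|)\le\mathrm{FN}(U)+q\le3q+4\zeta\le17\,\xi/\eta .$$
In both cases we conclude that $\gamma(|U-h|)\le70\,\xi/\eta=c_0\Delta$. Lemma 2.7, applied with $\min\{\theta,1/\sigma\}$, yields a new vector $v$. Replace $\theta$ by $\frac12\min\{\theta,1/\sigma\}$. Then (2.5) holds again, and the run returns to Step 2.

*Step 6: Probability and running time.* Since $\theta$ at least halves in each repetition, $\xi=\zeta$ is reached after $O(\log(1/\zeta))$ repetitions. Each repetition calls at most five subroutines, and each of these succeeds with conditional probability at least $1/2$. The initialisation and the guesses of $\hat p$, $\hat q$ and $z'$ succeed with inverse polynomial probability. So the run lists a good classifier with probability at least $1/\mathrm{poly}(d,1/\eta,1/\varepsilon)$.

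A run takes time $d^{O(r)}\mathrm{poly}(1/\varepsilon)$, where $r=O(s^2/\eta^2)$. We have $s^2=O(\sigma^2)$ always, and $s^2=O(1/\eta)$ if $t\ge0$. Since $\min\{\alpha,1-\alpha\}\le e^{-t^2/2}$, it follows that $r=O(k(\alpha,\eta))$.

To treat all halfspaces at once, divide the unit square of error pairs into cells of side $\varepsilon$. From each cell attained by a halfspace of mass $\alpha$, fix one such halfspace. The algorithm does not depend on $h$. After $\mathrm{poly}(d,1/\eta,1/\varepsilon)\log(2/\delta)$ independent runs, with probability at least $1-\delta$, the joint list contains a good classifier for each representative. Replacing $\eta$ by $\eta/3$ and $\varepsilon$ by $\varepsilon/5$ gives (2.1). $\Box$

**Remark 2.8.**

(i) Affine bijections map halfspaces to halfspaces. Hence $\gamma$ may be replaced by any known non-degenerate Gaussian distribution.

(ii) If $\mathrm{FN}(h)=0$, then $\eta=1$ already makes both bounds in (2.1) purely additive. In case (b), after exchanging the labels, this is reliable learning. The running time is $d^{O(\log(2/\beta))}\mathrm{poly}(1/\varepsilon)$, where $\beta$ is the mass of the error-free side of $h$. The bound of Diakonikolas et al. (2024), whose learner returns a halfspace, is superpolynomial in $1/\varepsilon$.

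(iii) In case (b), randomised predictions can be avoided by hashing, as in Cotter et al. (2019). Cut $\mathbb R^d$ into slabs of mass at most $\varepsilon^2$ and draw an independent uniform threshold in $[0,1]$ for each slab. Predict 'positive' where $H$ exceeds the threshold. Each error of the resulting deterministic classifier has the corresponding error of $H$ as its mean, and variance at most $\varepsilon^2$.

## 3 Application to tests, unequal costs and retrieval

Theorem 2.3 returns a list. Both errors of all its members can be estimated on a fresh sample, so a member can be selected once the criterion is known. The statements of this section hold with probability at least $1-\delta$. We omit factors polynomial in $\log(2/\delta)$ from the running times.

**Corollary 3.1 (Neyman–Pearson classification).** *Let $P$ be any measure of mass at most one that can be sampled, and let $\alpha\in(0,1)$. In time $d^{O(k(\alpha,\eta))}\mathrm{poly}(1/\varepsilon,1/\alpha)$ one can compute a classifier $H$ with*
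$$\gamma(H)\le\alpha,\qquad P(1-H)\le(1+\eta)\inf\{P(1-h):h\text{ a halfspace},\ \gamma(h)\le\alpha\}+\varepsilon .$$
*For $\alpha\le1/2$ the exponent of $d$ is $O(\eta^{-3})$.*

**Proof.** Call the infimum $\mathrm{opt}$. Lowering a threshold cannot increase $P(1-h)$, so it suffices to consider halfspaces of mass exactly $\alpha$. Apply Theorem 2.3 in case (a) with accuracy $\varepsilon'=\varepsilon\alpha/6$, and estimate all errors to within $\varepsilon'$. Among the members with estimated mass at most $\alpha+2\varepsilon'$, take one with the smallest estimated false negative error. Its mass is at most $\alpha+3\varepsilon'$, and its false negative error is at most $(1+\eta)\,\mathrm{opt}+3\varepsilon'$. Multiplying it by $\alpha/(\alpha+3\varepsilon')$ enforces the level and adds at most $3\varepsilon'/\alpha$ to that error. $\Box$

For the rest of this section, let $X\sim\gamma$ carry an arbitrary label $Y\in\{0,1\}$. The two classes now play symmetric roles, so we can always work with the smaller side of a halfspace.

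**Corollary 3.2 (All costs at once).** *In time $d^{O(\eta^{-3})}\mathrm{poly}(1/\varepsilon)$ one can compute a list that contains, for every halfspace $h$, a classifier $H$ with*
$$\mathrm{FP}(H)\le(1+\eta)\,\mathrm{FP}(h)+\varepsilon,\qquad\mathrm{FN}(H)\le(1+\eta)\,\mathrm{FN}(h)+\varepsilon .$$
*For any costs $a,b\ge0$, even if they are revealed after training, one can select a member $H$ with*
$$a\,\mathrm{FN}(H)+b\,\mathrm{FP}(H)\le(1+\eta)\inf_h\bigl(a\,\mathrm{FN}(h)+b\,\mathrm{FP}(h)\bigr)+(a+b)\,\varepsilon .$$

**Proof.** Put $\varepsilon'=\varepsilon/5$. Run Theorem 2.3 in case (b), with accuracy $\varepsilon'$, for every multiple $\alpha$ of $\varepsilon'$ in $(0,1/2]$. Do the same with the labels exchanged, and take the complements of those outputs. Moving the threshold of $h$ brings the mass of its smaller side onto this grid. Because $N,P\le\gamma$, this changes each error by at most $\varepsilon'$. The first claim follows with additive term $3\varepsilon'$. For the second, estimate all errors to within $\varepsilon'$ and minimise the estimated cost. $\Box$

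Finally, define
$$\mathrm{prec}(H)=\frac{\mathbb E[H(X)\,Y]}{\gamma(H)},\qquad\mathrm{rec}(H)=\frac{\mathbb E[H(X)\,Y]}{\mathbb E[Y]}.$$
Let $\mathrm{prec}_\alpha$ and $\mathrm{rec}_\alpha$ be their maxima over the halfspaces of mass $\alpha$.

**Corollary 3.3 (Retrieval of a top fraction).** *Let $\alpha\le1/2$.*

- *(i) In time $d^{O(\eta^{-3})}\mathrm{poly}(1/\varepsilon,1/\alpha,1/\mathbb E[Y])$ one can compute $H$ with $\gamma(H)\le\alpha$ and $1-\mathrm{rec}(H)\le(1+\eta)(1-\mathrm{rec}_\alpha)+\varepsilon$.*
- *(ii) In time $d^{O(\eta^{-2}\log(1/\alpha))}\mathrm{poly}(1/\varepsilon)$ one can compute $H$ with $\gamma(H)\ge\alpha$ and $1-\mathrm{prec}(H)\le(1+\eta)(1-\mathrm{prec}_\alpha)+\varepsilon$.*

**Proof.** For (i), apply Corollary 3.1 to the law of $X$ given $Y=1$. For (ii), apply it to the measure $\Pr[X\in\cdot\,,Y=0]$ with level $1-\alpha$ and accuracy $\varepsilon\alpha$. The complement $H$ of its output has $\gamma(H)\ge\alpha$ and
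$$\mathbb E[H(X)(1-Y)]\le(1+\eta)\,\alpha\,(1-\mathrm{prec}_\alpha)+\varepsilon\alpha .$$
Divide by $\gamma(H)$. $\Box$

If $Y$ indicates that a given predictor is correct, then $1-\mathrm{prec}(H)$ is the conditional error studied by Huang and Juba (2025). A finite family of predictors is handled by trying each member. For every fixed $\alpha$ and $\eta$, part (ii) thus attains conditional error $(1+\eta)\,\mathrm{opt}+\varepsilon$ in polynomial time.

## 4 The case of a hidden direction

At fixed mass, precision is a constant multiple of recall, so both are maximised by the same halfspace. Yet only the exponent for precision in Corollary 3.3 grows as $\alpha\to0$. We show that this growth is unavoidable for statistical query algorithms (Kearns, 1998). Such an algorithm sees no samples. It asks for expectations of functions $Q(X,Y)\in[-1,1]$ and receives them up to an additive tolerance.

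**Theorem 4.1.** *There are absolute constants $c,\eta_0>0$ such that the following holds for all $\alpha\le1/2$ and $\eta\le\eta_0$, and all sufficiently large $d$. A statistical query algorithm with tolerance $d^{-c\eta^{-2}\log(1/\alpha)}$ that meets the guarantee of Corollary 3.3 (ii) for $\varepsilon=\eta$, with probability at least $1/2$, must make at least $\exp(c\sqrt d)$ queries.*

The proof follows the hidden direction method of Diakonikolas et al. (2017) and the duality argument of Diakonikolas et al. (2021b). The additional ingredient is an approximation bound with the right joint dependence on $\alpha$ and $\eta$.

**Proof.** Let $\bar\Phi(t)=\alpha$ and $\sigma=\max\{1,t\}$. Put $\omega=\sigma/(80\eta)$ and $r=\lfloor\omega^2/16\rfloor$. Then $r\ge c\,\eta^{-2}\log(1/\alpha)$. Norms below refer to a standard normal variable $G$.

We first show that every polynomial $\pi$ of degree at most $r$ satisfies
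$$
\|\mathbf 1_{[t,\infty)}-\pi\|_1\ge10\,\eta\alpha. \tag{4.1}
$$
We may assume $\|\pi\|_1\le2$. Hypercontractivity then gives $\|\pi\|_2\le3^r\|\pi\|_1\le2\cdot3^r$.

Let $f_0(y)=\sin(\omega(y-t))$. Its $j$-th Hermite coefficient is at most $\omega^je^{-\omega^2/2}/\sqrt{j!}$ in absolute value. The squares of the coefficients with $j\le r$ therefore sum to at most $2^re^{-\omega^2/2}$, and
$$|\mathbb E[f_0(G)\pi(G)]|\le2\cdot5^re^{-\omega^2/4}\le2e^{-\omega^2/8}.$$
Two integrations by parts and the bound $\int_t^\infty|\varphi''|\le2\sigma\varphi(t)$ give
$$\int_t^\infty f_0\,\varphi\ge\frac{\varphi(t)}\omega-\frac{2\sigma\varphi(t)}{\omega^2}.$$
Since $|f_0|\le1$, for small $\eta_0$ these estimates imply $\|\mathbf 1_{[t,\infty)}-\pi\|_1\ge\varphi(t)/(4\omega)$. As $\alpha\le2\varphi(t)/\sigma$, this proves (4.1).

By the Hahn–Banach theorem, there is a function $f:\mathbb R\to[-1,1]$ that is orthogonal to all polynomials of degree at most $r$ and satisfies $\int_t^\infty f\varphi\ge10\,\eta\alpha$. For a unit vector $w$, put $f_w(x)=f(w\cdot x)$. Define a distribution $D_w$ by $X\sim\gamma$ and
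$$\Pr[Y=1\mid X]=\tfrac12\bigl(1+f_w(X)\bigr).$$
Under $D_w$ we have $1-\mathrm{prec}(H)=\frac12-\gamma(Hf_w)/(2\gamma(H))$. In particular, $1-\mathrm{prec}_\alpha\le\frac12-5\eta$. A successful output must therefore satisfy
$$
\gamma(Hf_w)\ge7\eta\alpha. \tag{4.2}
$$

Independent random choices give a set $\mathcal W$ of $\exp(\Omega(\sqrt d))$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. Put $\tau=d^{-r/8}$. For distinct $w,w'\in\mathcal W$ and large $d$, the Hermite expansion of $f$ gives
$$|\gamma(f_wf_{w'})|\le|w\cdot w'|^{r+1}\le\tau^2/2 .$$
Suppose that $|g|\le1$ and that $|\gamma(gf_w)|>\tau$ for $m$ vectors $w\in\mathcal W$. The Cauchy–Schwarz inequality, applied to $g$ and a signed sum of these $f_w$, gives $m^2\tau^2\le m+m^2\tau^2/2$. Hence $m\le2/\tau^2$.

Fix the random bits of an algorithm that makes at most $n$ queries. Answer its queries as if $Y$ were a fair coin independent of $X$. Under $D_w$, the answer to $Q$ is off by $\gamma(gf_w)$, where $g=\frac12(Q(\cdot,1)-Q(\cdot,0))$. Thus, for all but $2(n+1)/\tau^2$ vectors $w\in\mathcal W$, every answer is within tolerance $\tau$ and the output satisfies $\gamma(Hf_w)\le\tau$. For large $d$ this contradicts (4.2), so the algorithm fails for these vectors. Averaging over the random bits gives $2(n+1)/\tau^2\ge|\mathcal W|/2$, which proves the theorem. $\Box$

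By the reduction in the proof of Corollary 3.3, the bound also applies to Corollary 3.1 at levels $\alpha\ge1/2$. There it has the same order as $k(\alpha,\eta)$. Our algorithm uses samples directly, so the match is evidence of optimality and not a lower bound for all algorithms.

## 5 Conclusions

With a Gaussian null or Gaussian features, the false positive error of any halfspace can be matched while its false negative error is approximated within a factor $1+\eta$, both up to an additive $\varepsilon$. This yields polynomial-time approximation schemes for tests of small level against an arbitrary alternative, and for cost-sensitive learning with arbitrary costs. It also separates two retrieval criteria that have the same maximiser. The recall loss at a top fraction $\alpha$ can be approximated with an exponent independent of $\alpha$. For the precision loss, statistical query algorithms need an exponent of order $\eta^{-2}\log(1/\alpha)$.

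We have not determined whether the exponent $O(\eta^{-3})$ for halfspaces of small mass can be lowered to $O(\eta^{-2})$. Nor does the method show which factors are attainable when the learner must return a halfspace.
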